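# A TRISECTION PROOF FOR THE CUBIC SPHERICAL OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In this paper, we give a short proof that the cubic three-spherical optimization problem of a real symmetric tensor has an optimal solution whose three vectors coincide. We first state a lemma on symmetric matrices. Applying it three times to any optimal solution, we reach a symmetric one, given in closed form by bisecting one arc and trisecting another. No limit and no second optimization over the set of optimal solutions is needed. Finally, we show that the same argument covers real symmetric tensors of every order.

## 1. INTRODUCTION

Let $n\ge 2$, and let $\mathcal C=(c_{ijk})$ be a real $n\times n\times n$ tensor that is symmetric, so that permuting the indices does not change $c_{ijk}$. With the Euclidean norm on $\Re^n$, its cubic one-spherical problem is

$$(1.1)\qquad \min\ \mathcal Cx^3=\sum_{i,j,k=1}^n c_{ijk}x_ix_jx_k\qquad \text{s.t.}\quad \|x\|=1,$$

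and its cubic three-spherical problem is

$$(1.2)\qquad \min\ \mathcal Cxyz=\sum_{i,j,k=1}^n c_{ijk}x_iy_jz_k\qquad \text{s.t.}\quad \|x\|=\|y\|=\|z\|=1.$$

Adding the constraint $x=y$ to (1.2) gives the two-spherical problem, which lies between them.

These problems describe the best rank-one approximations of $\mathcal C$. Zhang, Qi and Ye [11, Theorem 2.2] proved that (1.2) has an optimal solution of the form $(u,u,u)$, so that all three have the same optimal value. This is the real third order case of a theorem usually named after Banach [1].

Several proofs are known. One route goes through inequalities for trigonometric polynomials; see [7, 10]. In [11], two of the vectors are repeatedly replaced by their bisector, and one passes to an accumulation point. In [6], the problem is reduced to $n=2$, the tensors with nonsymmetric solutions are characterized, and these are treated by perturbation. Further proofs appear in [4, 9]. The simplest proof we know is the extremal argument of [2], found also in [5, Proposition 1.44] and, in a variant, in [8, Appendix 1]. It optimizes an auxiliary function over the compact set of optimal solutions, and shows that bisection would improve a nonsymmetric choice.

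**Contributions.** First, we prove the theorem by three applications of one elementary lemma. The lemma costs no more than the bisection step of the extremal argument, and the rest of that argument is then unnecessary. This is done in Section 2. In Section 3, we record the resulting formula and compare the proofs. Higher orders are treated in Section 4.

The lemma itself is not new. Its bisection case is classical, and the general case occurs in [6, proof of Theorem 11] and [3, Lemma 2.1 and proof of Lemma 1.6], where it serves to analyze nonsymmetric solutions. Our contribution is the sequence of three moves (2.3), which we have not seen elsewhere. We cite [1, 2, 5, 7, 8, 10] from memory, and have not consulted the proofs in [4, 9]; the one in [9] is described in [3] as constructive. No result of these works is used below.

## 2. SYMMETRIC SOLUTIONS OF THE THREE-SPHERICAL PROBLEM

How may two vectors of an optimal solution be changed without losing optimality? The following lemma provides all the freedom we need.

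**Lemma 2.1.** *Suppose that $M$ is a real symmetric matrix and that $(a,b)$ minimizes $a^\top Mb$ over all pairs of unit vectors. If $s,t\in\Re$ and*

$$a'=sa+tb,\qquad b'=ta+sb$$

*are unit vectors, then $(a',b')$ is also a minimizer.*

*Proof.* Let $\lambda=a^\top Mb$. Since $a$ minimizes $v^\top(Mb)$ over unit vectors $v$, the equality case of the Cauchy–Schwarz inequality gives $Mb=\lambda a$. Likewise $Ma=\lambda b$. Hence $Mb'=\lambda a'$, and so $a'^\top Mb'=\lambda$. $\square$

When $\mathcal C$ is symmetric, fixing any one vector in (1.2) leaves a symmetric matrix problem in the other two. So any two vectors $a,b$ of an optimal solution may be replaced by $a',b'$. We call this a *move*. Geometrically, $a$ and $b$ slide along their great circle by equal amounts in opposite directions.

**Theorem 2.1.** *If $\mathcal C$ is symmetric, then (1.2) has an optimal solution of the form $(u,u,u)$.*

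*Proof.* Take an optimal solution $(x,y,z)$. Negating two of its vectors preserves optimality. So we may assume that $x^\top y\ge0$ (otherwise negate $y,z$), and then that $(x+y)^\top z\ge0$ (otherwise negate $x,y$). Put $m=(x+y)/\|x+y\|$.

Let $u,w$ trisect the shorter arc from $m$ to $z$. Thus $m,u,w,z$ are equally spaced on a great circle, with spacing $\theta\in[0,\pi/6]$. With $\kappa=2\cos\theta\ge\sqrt3$, equal spacing gives

$$(2.1)\qquad m+w=\kappa u,\qquad u+z=\kappa w,$$

and therefore

$$(2.2)\qquad u=\frac{\kappa m+z}{\kappa^2-1},\qquad w=\frac{m+\kappa z}{\kappa^2-1}.$$

Now move the underlined pairs:

$$(2.3)\qquad (\underline x,\underline y,z)\ \longrightarrow\ (m,\underline m,\underline z)\ \longrightarrow\ (\underline m,u,\underline w)\ \longrightarrow\ (u,u,u).$$

The three arrows are moves by the definition of $m$, by (2.2), and by $u=(m+w)/\kappa$, respectively. Hence $(u,u,u)$ is optimal. $\square$

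*Remark.* No degenerate case has been set aside. Lemma 2.1 allows $\lambda=0$ and $a=b$. If $m=z$, then $u=w=m$ and $\kappa=2$, and (2.1)–(2.3) still hold.

*Remark.* The first move uses only $c_{ijk}=c_{jik}$, and the condition $(x+y)^\top z\ge 0$ plays no part in it. So this move alone proves [11, Theorem 2.1]: for a real $n\times n\times q$ tensor symmetric in its first two indices, the three-spherical problem has an optimal solution $(m,m,z)$.

## 3. A FINITE METHOD AND COMPARISON WITH EARLIER PROOFS

The proof of Theorem 2.1 shows that the following procedure is correct.

*Algorithm* 3.1.

- Initial Step: Input an optimal solution $(x,y,z)$ of (1.2), with $\mathcal C$ symmetric. If $x^\top y<0$, negate $y$ and $z$. Then, if $(x+y)^\top z<0$, negate $x$ and $y$.
- Final Step: Compute
$$m=\frac{x+y}{\|x+y\|},\qquad \kappa=2\cos\Big(\tfrac13\arccos m^\top z\Big),\qquad u=\frac{\kappa m+z}{\kappa^2-1}.$$
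Output $u$, an optimal solution of (1.1).

In exact real arithmetic, this takes $O(n)$ operations, one square root and one evaluation of $\kappa$. The entries of $\mathcal C$ are never read.

The proof in [11] and the extremal argument can both be started from the optimal solution $(m,m,z)$, so the comparison concerns what follows the first move.

In [11, Algorithm 2.1], the pair $(m,z)$ is repeatedly replaced by $(v,m)$, where $v=(m+z)/\|m+z\|$. Measure angles from the initial $m$. After $r$ steps, the first vector of the pair is at angle $\theta\big(1-(-\tfrac12)^r\big)$, and the two vectors are $3\theta/2^r$ apart. So that algorithm never stops unless $m=z$ initially, and its limit is our $u$. The last two moves of (2.3) replace this infinite sequence and its convergence proof.

The extremal argument, in the shortest third order form we know, continues as follows. The optimal solutions of the form $(m,m,z)$ make up a nonempty compact set. Choose one for which $c=m^\top z$ is largest; then $c\ge0$. Bisection gives the optimal solution $(v,v,m)$, and one computes

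$$v^\top m=\sqrt{(1+c)/2}>c\qquad\text{unless } c=1.$$

Maximality therefore forces $m=z$. This is already short, and our saving in lines is modest. The simplification is in what the proof needs: (2.3) has no compactness argument for the solution set, no auxiliary objective and no strict improvement estimate. It also exhibits the solution, which the extremal argument does not.

*Remark.* The trisection is inherent in the problem. Let $n=2$, and let $x,y,z$ have polar angles $\alpha,\beta,\gamma$. For fixed $\varphi$, the formula

$$\mathcal Cxyz=-\cos(\alpha+\beta+\gamma-\varphi)$$

defines a symmetric tensor, which is up to sign the exceptional one of [6, Theorem 11]. The triple with angles $(0,0,\varphi)$ is optimal, and the symmetric optimal solutions are exactly those with $3\alpha\equiv\varphi \pmod{2\pi}$.

## 4. TENSORS OF HIGHER ORDER

The extremal argument applies to tensors of every order. So does ours, with the arc divided into more parts.

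**Theorem 4.1.** *Suppose that $T$ is a real symmetric $d$-linear form on $\Re^n$, where $d\ge2$, and let $N$ be the maximum of $|T|$ over $d$-tuples of unit vectors. Then $|T(u,\dots,u)|=N$ for some unit vector $u$. Moreover, $(u,\dots,u)$ can be reached from any maximizing tuple by sign changes and at most $d(d-1)/2$ moves.*

*Proof.* Sign changes preserve maximizing tuples. So do moves, by Lemma 2.1 applied to whichever of $\pm T$ takes the value $-N$ at the tuple, with the other $d-2$ vectors fixed.

Let $2\le k\le d$, and suppose that a maximizing tuple begins with $k-1$ copies of a vector $m$, followed by $z$. For $k=2$, this holds for every maximizing tuple. It suffices to make the first $k$ vectors equal in at most $k-1$ moves.

After a sign change, $m^\top z\ge0$, and we may assume that $z\ne m$. Let $p_0=m,p_1,\dots,p_k=z$ be equally spaced on the shorter arc from $m$ to $z$, with spacing $\theta$. For $2\le j\le k$ we have $0<j\theta\le\pi/2$ and

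$$p_1=\frac{\sin((j-1)\theta)\,p_0+\sin\theta\;p_j}{\sin j\theta},\qquad p_{j-1}=\frac{\sin\theta\;p_0+\sin((j-1)\theta)\,p_j}{\sin j\theta}.$$

Hence $(p_0,p_j)\to(p_1,p_{j-1})$ is a move. Performing it for $j=k,k-1,\dots,2$, each time with another copy of $p_0$, turns $(p_0,\dots,p_0,p_k)$ into $(p_1,\dots,p_1)$. Summing $k-1$ over $k=2,\dots,d$ gives the stated number of moves. $\square$
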